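# THE EXACT RANGE OF SUCCESSIVE OVER-RELAXATION FOR SMOOTH STRONGLY CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successive over-relaxation is studied for functionals on $E^d$ which are strongly convex with constant $c$ and have a Lipschitz derivative with constant $C>c$. When $n\ge2$ blocks of variables are treated cyclically with a constant factor $\omega$, the iterates are shown to converge to the minimum, for every such functional and every starting point, if and only if

$$0<\omega<\omega_n=1+\frac{\sqrt{cC}+\sigma c}{\sqrt{cC}+\sigma C},\qquad \sigma=\sqrt{1-1/n}.$$

In this range the convergence is linear, with constants independent of $d$. At $\omega_n$ the iterates are bounded but may cycle. For $\omega_n<\omega<2$ they may diverge exponentially, from an open set of starting points, on an infinitely differentiable functional of $n$ variables. The same statements hold when the residual is over-relaxed instead of the step. It follows that Elkin's bound $1+\sqrt{c/C}$ is the best one independent of $n$, and that $\omega_2$ is the exact bound for every consistently ordered pattern with at least one coupling.

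## INTRODUCTION

Successive over-relaxation minimizes a functional $g:E^d\to R$ one block of variables at a time. The minimum in the current block is found, and the step to it is multiplied by a factor $\omega$. For a positive definite quadratic, the theorem of Ostrowski [14] and Reich [15] says that the iterates converge from every starting point if and only if $0<\omega<2$. Our subject is the corresponding theorem for the class $\mathcal F(c,C)$ of functionals, not necessarily quadratic, whose curvature lies between two constants $0<c<C$.

Earlier results are of two kinds. The local ones recover the whole interval $(0,2)$ near a nondegenerate minimum of a sufficiently differentiable functional. They go back to Ortega and Rockoff [12]; a recent example is [13].

The nonlocal ones begin with Schechter [16] and Elkin [4]; see also [11]. Elkin [4, Theorems 3.4.1 and 5.4.1] proved convergence for factors below $1+\sqrt{c/C}$, by showing that every step then decreases $g$. Brewster and Kannan [3] consider factors which are adjusted during the iteration. Lehmann et al. [7] obtain a nonlocal range for the Sinkhorn iteration from its special contraction property. For the class $\mathcal F(c,C)$ we know of no earlier result that either enlarges Elkin's range or shows where convergence ends. The nonconvergent Gauss-Seidel example of Bolte and Pauwels [2] is not strongly convex.

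Above Elkin's bound a single step can increase $g$. Convergence nevertheless persists for a while, for the following reason. A step which increases $g$ leaves a large partial derivative behind. If this derivative survives until the variable is treated again, the next step on it gives a large decrease. If it does not survive, the intervening steps have changed it, and a change in the derivative of a smooth convex functional also costs a definite amount of $g$. That cost is least when it is spread over many steps, which is why the answer depends on $n$.

Two of our tools come from the worst-case analysis of gradient methods. The first is the inequality of Lemma 1.1.1, which Taylor, Hendrickx and Glineur [17] showed to characterize $\mathcal F(c,C)$. It is summed along consecutive points by Lessard, Recht and Packard [8], and inequalities of this kind are applied numerically to block methods by Kamri et al. [6]. The second is the construction of a counterexample from a symmetric cycle, followed by smoothing. Goujaud, Taylor and Dieuleveut [5] carried this out for the heavy-ball method with regular polygons in the plane. The cycle needed here runs along $2n$ edges of an $n$-dimensional cube.

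Chapter I defines the algorithms and the critical factor $\omega_n$. Chapter II proves convergence below $\omega_n$, and Chapter III constructs the examples at and above it. Chapter IV combines the two into necessary and sufficient conditions.

The principal result is Theorem 4.1.1. For $n\ge2$ cyclic blocks and a constant factor, convergence holds throughout $\mathcal F(c,C)$ exactly when $0<\omega<\omega_n$. The formula for $\omega_n$ gives the Ostrowski-Reich value $2$ when $c=C$, and decreases to Elkin's value as $n\to\infty$. The sufficiency proof also covers blocks which overlap and change, provided every variable is treated at least once in any $n$ consecutive steps. Theorem 4.2.1 gives the exact range for several standard sparsity patterns. Theorem 4.3.1 shows that, if $c$ and $C$ bound the curvature only along coordinate lines, Elkin's range for over-relaxed steps is already exact for two variables. These are statements about classes of functionals; a particular functional may tolerate a larger factor.

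## CHAPTER I

## RELAXATION ALGORITHMS

This chapter fixes the notation and reduces linear convergence to an estimate for the sum of the squared steps. Throughout the paper $0<c<C$, $\kappa=C/c$, and $n\ge2$.

**1.1 Preliminaries.** The norm on $E^d$ is Euclidean, $e_1,\dots,e_d$ are the coordinate vectors, and $g'(u)$ is identified with the gradient. The class $\mathcal F(c,C)$ consists of the differentiable functionals on $E^d$ such that, for all $u$ and $v$,

$$\tfrac c2\|u-v\|^2\le g(u)-g(v)-\langle g'(v),u-v\rangle\le\tfrac C2\|u-v\|^2. \tag{1.1.1}$$

For twice continuously differentiable $g$ this means $cI\le g''\le CI$.

We use the following standard facts [10, Section 2.1]. Such a functional has a unique minimum $u^*$. Its derivative has Lipschitz constant $C$ and satisfies $\langle g'(u)-g'(v),u-v\rangle\ge c\|u-v\|^2$. With $\Delta(u)=g(u)-g(u^*)$,

$$c^2\|u-u^*\|^2\le2c\,\Delta(u)\le\|g'(u)\|^2\le2C\,\Delta(u). \tag{1.1.2}$$

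The next inequality is also known [10], [17]. We include its short proof.

**Lemma 1.1.1.** If $g\in\mathcal F(c,C)$, then for all $u$ and $v$

$$2[g(u)-g(v)]\ge2\langle g'(v),u-v\rangle+c\|u-v\|^2+\frac{\|g'(u)-g'(v)-c(u-v)\|^2}{C-c}.$$

*Proof:* The functional $f(x)=g(x)-g(v)-\langle g'(v),x-v\rangle-\frac c2\|x-v\|^2$ is non-negative. It satisfies the upper bound in (1.1.1) with $C-c$ in place of $C$. Hence

$$0\le f\Big(u-\frac{f'(u)}{C-c}\Big)\le f(u)-\frac{\|f'(u)\|^2}{2(C-c)}.\qquad\blacksquare$$

**1.2 Blocks and Relaxation Rules.** Let $I_0,I_1,\dots$ be subsets of $\{1,\dots,d\}$, called blocks. Let $H_p$ be the span of the $e_i$ with $i\in I_p$, and let $P_p$ be the orthogonal projection onto $H_p$. We call $p$ a *visit* to the coordinate $i$ if $i\in I_p$.

**Definition 1.2.1.** The sequence $\{I_p\}$ is *$n$-covering* if any $n$ consecutive blocks have union $\{1,\dots,d\}$.

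The main example is a partition into $n$ blocks, repeated cyclically. For the usual point method $n=d$.

Let factors $\omega_p$ be given, and put $r_p=\omega_p-1$. The *step rule*, which is the usual nonlinear successive over-relaxation, takes the minimum $v^p$ of $g$ on $u^p+H_p$ and sets

$$t^p=v^p-u^p,\qquad u^{p+1}=u^p+\omega_pt^p. \tag{1.2.1}$$

The *residual rule* determines the next iterate by

$$u^{p+1}\in u^p+H_p,\qquad P_pg'(u^{p+1})=-r_pP_pg'(u^p). \tag{1.2.2}$$

Strong convexity makes both rules well-defined, and for quadratic $g$ they coincide. For a block of one variable and $0<\omega_p\le1$, the residual rule is the slope rule (3.2.3) of [4].

**Lemma 1.2.1.** Let $g\in\mathcal F(c,C)$, let $\{I_p\}$ be $n$-covering, and let $\omega_p\ge\epsilon>0$. Suppose that the iterates of either rule satisfy

$$T_p:=\sum_{j\ge p}\|u^{j+1}-u^j\|^2\le A\,\Delta(u^p),\qquad p=0,1,\dots. \tag{1.2.3}$$

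Then there is an $M>1$, depending only on $A,n,c,C,\epsilon$, such that

$$\Delta(u^p)\le M(1-1/M)^{\lfloor p/n\rfloor}\Delta(u^0). \tag{1.2.4}$$

*Proof:* Write $s^j=u^{j+1}-u^j$. Under the step rule $P_jg'(u^j)=P_j[g'(u^j)-g'(v^j)]$. Under the residual rule $\omega_jP_jg'(u^j)=P_j[g'(u^j)-g'(u^{j+1})]$. In both cases $\|P_jg'(u^j)\|\le(C/\epsilon)\|s^j\|$. The covering property and the Lipschitz condition now give

$$\|g'(u^p)\|\le\sum_{j=p}^{p+n-1}\|P_jg'(u^p)\|\le C(n+1/\epsilon)\sum_{j=p}^{p+n-1}\|s^j\|.$$

By (1.1.2), $\Delta(u^p)\le L(T_p-T_{p+n})$, where $L=nC^2(n+1/\epsilon)^2/(2c)$. Put $M=2+AL$. Then (1.2.3) yields $T_{p+n}\le(1-1/M)T_p$. Since $\Delta(u^p)\le LT_p$ and $T_0\le A\Delta(u^0)$, the result follows. ∎

**Corollary 1.** If $g\in\mathcal F(c,C)$, $\{I_p\}$ is $n$-covering, and $0<\epsilon\le\omega_p\le1$, then (1.2.4) holds for both rules.

*Proof:* We claim that $\langle g'(u^{p+1}),s^p\rangle\le0$. For the step rule this holds because $u^{p+1}$ lies between $u^p$ and $v^p$. For the residual rule it follows from (1.2.2) and

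$$-\omega_p\langle g'(u^p),s^p\rangle=\langle g'(u^{p+1})-g'(u^p),s^p\rangle\ge c\|s^p\|^2. \tag{1.2.5}$$

Thus (1.1.1) gives $g(u^p)-g(u^{p+1})\ge\frac c2\|s^p\|^2$, and (1.2.3) holds with $A=2/c$. ∎

**1.3 The Critical Factor.** For $c/C\le r\le1$ define

$$\Phi(r)=ncC(1-r)^2-(n-1)(Cr-c)^2. \tag{1.3.1}$$

The identity $(Cr-c)^2=(C-c)(Cr^2-c)+cC(1-r)^2$ gives two other forms:

$$\begin{aligned}\Phi(r)&=(Cr-c)^2-n(C-c)(Cr^2-c)\\&=cC(1-r)^2-(n-1)(C-c)(Cr^2-c).\end{aligned} \tag{1.3.2}$$

By (1.3.1), $\Phi$ is strictly decreasing, and its only zero is

$$\bar r=\frac{1+\sigma/\sqrt\kappa}{1+\sigma\sqrt\kappa},\qquad\sigma=\sqrt{1-1/n}. \tag{1.3.3}$$

The *critical factor* is $\omega_n=1+\bar r$. Outside Section 1.2 and Chapter II, a subscript on $\omega$ always has this meaning. For fixed $n$, $\bar r$ decreases continuously from $1$ to $0$ as $\kappa$ increases from $1$ to $\infty$. For fixed $\kappa>1$, it decreases strictly to $1/\sqrt\kappa$ as $n\to\infty$.

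## CHAPTER II

## FACTORS UP TO THE CRITICAL VALUE

In this chapter $g\in\mathcal F(c,C)$, the sequence $\{I_p\}$ is $n$-covering, and

$$|r_p|\le r\quad\text{for all }p,\qquad c/C\le r<1.$$

We cannot expect $g(u^p)$ to decrease. If $g(x)$ equals $\frac c2x^2$ for $x\le0$ and $\frac C2x^2$ for $x\ge0$, a step (1.2.1) from a negative point with $r_p=r$ multiplies $g$ by $\kappa r^2$. We shall therefore add the estimates for all the steps first, and then regroup the sum by coordinates.

**2.1 The Step Rule.** For this rule we follow the block minima $v^p$ rather than the iterates. Put

$$\gamma^p=g'(v^p),\qquad b^p=\gamma^{p+1}-\gamma^p-Cr_pt^p-ct^{p+1}.$$

Note that $P_p\gamma^p=0$ and $t^p\in H_p$.

**Lemma 2.1.1.** For every $p$,

$$2[g(v^p)-g(v^{p+1})]\ge c\|t^{p+1}\|^2-Cr_p^2\|t^p\|^2+\frac{\|b^p\|^2}{C-c}. \tag{2.1.1}$$

*Proof:* We have $v^{p+1}-v^p=r_pt^p+t^{p+1}$. Since $\gamma^p\perp t^p$ and $\gamma^{p+1}\perp t^{p+1}$,

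$$\langle\gamma^{p+1},v^{p+1}-v^p\rangle=r_p\langle\gamma^{p+1}-\gamma^p,t^p\rangle.$$

By Lemma 1.1.1 the left side of (2.1.1) is therefore at least

$$-2r_p\langle b^p+Cr_pt^p+ct^{p+1},t^p\rangle+c\|r_pt^p+t^{p+1}\|^2+\frac{\|b^p+(C-c)r_pt^p\|^2}{C-c}.$$

On expansion the terms in $\langle b^p,t^p\rangle$ and $\langle t^p,t^{p+1}\rangle$ cancel, leaving the right side of (2.1.1). ∎

Discarding the last term of (2.1.1) leads to Elkin's condition $Cr^2<c$. That term cannot always be small, however, since each component of $\gamma^p$ must return to zero within $n$ steps.

**Theorem 2.1.1.** Under the step rule, for every $N\ge0$,

$$\frac{\Phi(r)}{n(C-c)}\sum_{p=0}^N\|t^p\|^2+\frac{2c}{C+c}\,\Delta(v^N)\le2\Delta(u^0). \tag{2.1.2}$$

*Proof:* By (1.1.1) and (1.1.2),

$$2[g(u^0)-g(v^0)]\ge c\|t^0\|^2,\qquad\frac{2C}{C+c}\,\Delta(v^N)\ge\frac{\|\gamma^N\|^2}{C+c}.$$

Add these to the inequalities (2.1.1) for $0\le p<N$. The result is

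$$2\Delta(u^0)-\frac{2c}{C+c}\,\Delta(v^N)\ge\sum_{i=1}^dS_i,$$

where

$$S_i=c\sum_{p=0}^N(t_i^p)^2-C\sum_{p=0}^{N-1}r_p^2(t_i^p)^2+\sum_{p=0}^{N-1}\frac{(b_i^p)^2}{C-c}+\frac{(\gamma_i^N)^2}{C+c}.$$

Fix $i$. We have $\gamma_i^p=0$ at the visits to $i$, and $t_i^p=0$ at all other times. Put

$$\lambda=\frac{Cr-c}{nr(C-c)},\qquad\text{so that}\qquad0\le\lambda\le\frac1n.$$

We shall use the elementary inequality

$$(x+y)^2\ge(1-\theta)(x^2-y^2/\theta),\qquad0<\theta\le1, \tag{2.1.3}$$

whose two sides differ by $(\theta x+y)^2/\theta$.

Let $p<q\le N$ be consecutive visits to $i$. Then $q-p\le n$, and the definition of $b^j$ gives

$$\sum_{j=p}^{q-1}b_i^j=-(Cr_pt_i^p+ct_i^q).$$

By the Cauchy-Schwarz inequality and (2.1.3) with $\theta=c/(Cr)$,

$$\sum_{j=p}^{q-1}\frac{(b_i^j)^2}{C-c}\ge\frac{(Cr_pt_i^p+ct_i^q)^2}{n(C-c)}\ge\lambda\big[Cr_p^2(t_i^p)^2-cr(t_i^q)^2\big]. \tag{2.1.4}$$

Next let $p$ be the last visit to $i$ in $[0,N]$, if there is one, and suppose $p<N$. Then $N-p\le n-1$ and

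$$\gamma_i^N-\sum_{j=p}^{N-1}b_i^j=Cr_pt_i^p.$$

Since $(n-1)(C-c)+(C+c)\le nC$, the Cauchy-Schwarz inequality gives

$$\sum_{j=p}^{N-1}\frac{(b_i^j)^2}{C-c}+\frac{(\gamma_i^N)^2}{C+c}\ge\frac{Cr_p^2(t_i^p)^2}{n}\ge\lambda Cr_p^2(t_i^p)^2. \tag{2.1.5}$$

The ranges of $j$ in the inequalities (2.1.4) and (2.1.5) are disjoint, so all of them may be substituted into $S_i$. Every visit $p<N$ receives the term $\lambda Cr_p^2(t_i^p)^2$ once. Every visit loses the term $\lambda cr(t_i^p)^2$ at most once. The coefficient of each $(t_i^p)^2$ is consequently at least

$$c(1-\lambda r)-C(1-\lambda)r^2=c-Cr^2+\frac{(Cr-c)^2}{n(C-c)}=\frac{\Phi(r)}{n(C-c)},$$

by (1.3.2). Summation over $i$ proves (2.1.2). ∎

**2.2 The Residual Rule.** Here we follow the iterates themselves. The estimates are different, but they produce the same function $\Phi$.

**Theorem 2.2.1.** Under the residual rule, with $a^p=P_pg'(u^p)$, we have for every $N\ge0$

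$$\frac{\Phi(r)}{(n-1)cC(C-c)}\sum_{p=0}^{N-1}\|a^p\|^2+2\Delta(u^N)\le2(1+\kappa)\Delta(u^0). \tag{2.2.1}$$

*Proof:* In this proof let $\gamma^p=g'(u^p)$, $s^p=u^{p+1}-u^p$, and $b^p=(I-P_p)(\gamma^{p+1}-\gamma^p)$. Lemma 1.1.1 and (1.2.2) give

$$2[g(u^p)-g(u^{p+1})]\ge\frac{cC\|s^p\|^2+2(Cr_p+c)\langle a^p,s^p\rangle+(1+r_p)^2\|a^p\|^2+\|b^p\|^2}{C-c}.$$

Minimize the right side over $s^p$, and use $cC(1+r_p)^2-(Cr_p+c)^2=(C-c)(c-Cr_p^2)$. We obtain

$$2[g(u^p)-g(u^{p+1})]\ge\frac{c-Cr^2}{cC}\|a^p\|^2+\frac{\|b^p\|^2}{C-c}. \tag{2.2.2}$$

Let $q<N$ be a visit to $i$. If $p$ is the preceding visit, put $y=\gamma_i^{p+1}=-r_pa_i^p$ and let $J=\{j:p<j<q\}$. If there is no preceding visit, put $y=\gamma_i^0$ and let $J=\{j:0\le j<q\}$. In both cases $J$ has at most $n-1$ elements and $a_i^q-y=\sum_{j\in J}b_i^j$. By (2.1.3) with $\theta=r$,

$$\sum_{j\in J}(b_i^j)^2\ge\frac{1-r}{n-1}\Big[(a_i^q)^2-\frac{y^2}{r}\Big].$$

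In the first case $y^2/r\le r(a_i^p)^2$. For fixed $i$ the sets $J$ are disjoint. Summing over all visits and coordinates therefore gives

$$\sum_{p<N}\|b^p\|^2\ge\frac{(1-r)^2}{n-1}\sum_{p<N}\|a^p\|^2-\frac{1-r}{r(n-1)}\|\gamma^0\|^2.$$

Since $(1-r)/r\le(C-c)/c$, the subtracted term is at most $2\kappa(C-c)\Delta(u^0)$. Insert this estimate in the sum of the inequalities (2.2.2), and use the second form in (1.3.2). ∎

**2.3 Convergence of the Iterates.**

**Theorem 2.3.1.** Let $g\in\mathcal F(c,C)$, let $\{I_p\}$ be $n$-covering, and let either rule be used with $|\omega_p-1|\le r$ for all $p$.

(a) If $r<\bar r$, then $u^p\to u^*$, and (1.2.4) holds with $M$ depending only on $n,c,C,r$.

(b) If $r=\bar r$, then the iterates are bounded.

*Proof:* Since $\bar r>c/C$, we may assume $r\ge c/C$.

In case (a), $\Phi(r)>0$. A tail of an $n$-covering sequence is $n$-covering, so (2.1.2) and (2.2.1) may be started at any index. For the step rule $\|u^{p+1}-u^p\|\le2\|t^p\|$. For the residual rule (1.2.5) gives $\|u^{p+1}-u^p\|\le2\|a^p\|/c$. Thus (1.2.3) holds, and Lemma 1.2.1 applies with $\epsilon=1-r$.

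In case (b), $\Phi(r)=0$. For the residual rule, (2.2.1) bounds $\Delta(u^N)$. For the step rule, (2.1.2) shows that the $v^p$ are bounded. At a visit to $i$ we have $|u_i^{p+1}|\le\bar r|u_i^p|+2|v_i^p|$ with $\bar r<1$, and at other times $u_i^p$ is unchanged. Hence the $u^p$ are bounded too. ∎

## CHAPTER III

## CYCLES AND DIVERGENCE

In this chapter $d=n$, the coordinates are treated singly in cyclic order, and the factor $\omega=1+r$ is constant. The examples are built from the orthogonal map

$$R(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1}).$$

It satisfies $R^n=-I$, and $R^pe_1$ is, up to sign, the coordinate vector used at step $p$.

**3.1 Functionals with Prescribed Derivatives.** We need a condition under which a functional can have derivative $R^p\gamma$ at each point $R^pz$.

**Definition 3.1.1.** For $z,\gamma\in E^n$ put

$$y=\frac{\gamma-cz}{C-c},\qquad w=z-y,\qquad K(s)=\langle y,R^sw\rangle.$$

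The pair $(z,\gamma)$ is *admissible* for $(c,C)$ if $K(s)\le K(0)$ for $0<s<2n$. It is *strictly admissible* if all these inequalities are strict.

We use the following property of the envelope of Moreau [9]. If $h$ is a finite convex functional, then $G(u)=\min_x\{h(x)+\frac12\|u-x\|^2\}$ is convex and has a derivative with Lipschitz constant $1$. Moreover $G'(x+x')=x'$ whenever $x'$ is a subgradient of $h$ at $x$. In particular,

$$g(u)=\tfrac c2\|u\|^2+(C-c)G(u) \tag{3.1.1}$$

belongs to $\mathcal F(c,C)$.

**Lemma 3.1.1.** (a) If $(z,\gamma)$ is admissible, there is a $g\in\mathcal F(c,C)$ with $g'(R^pz)=R^p\gamma$ for all $p$.

(b) If $(z,\gamma)$ is strictly admissible and $\rho\ge1$, there are an infinitely differentiable $g\in\mathcal F(c,C)$ and an $\eta>0$ such that

$$g'\big((\rho R)^pz+x\big)=(\rho R)^p\gamma+cx,\qquad p\ge0,\quad\|x\|<\eta. \tag{3.1.2}$$

*Proof:* In case (a) take $\rho=1$. Define

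$$h=\sup_{p\ge0}h_p,\qquad h_p(x)=\langle(\rho R)^py,x\rangle-\tfrac12\rho^{2p}K(0).$$

In case (a) only finitely many $h_p$ are distinct. In case (b), $K(0)>K(n)=-K(0)$ gives $K(0)>0$. So $h$ is finite in both cases. At $w^j=(\rho R)^jw$, $j\ge0$, we have

$$h_j(w^j)-h_p(w^j)=\tfrac12K(0)(\rho^j-\rho^p)^2+\rho^{j+p}[K(0)-K(j-p)]\ge0.$$

Hence $(\rho R)^jy$ is a subgradient of $h$ at $w^j$, and (3.1.1) proves (a).

For (b), let $\mu=\min_{0<s<2n}[K(0)-K(s)]>0$. If $p\not\equiv j\pmod{2n}$, then

$$h_j(w^j+x)-h_p(w^j+x)\ge\rho^{j+p}(\mu-2\|y\|\,\|x\|).$$

If $p\equiv j\pmod{2n}$, the same difference is at least

$$|\rho^j-\rho^p|\big(\tfrac12K(0)|\rho^j-\rho^p|-\|y\|\,\|x\|\big).$$

Here either $\rho^j=\rho^p$, or $\rho>1$ and $|\rho^j-\rho^p|\ge\rho^{2n}-1$. Thus there is an $\eta>0$, independent of $j$, such that $h=h_j$ on the ball of radius $2\eta$ about $w^j$. The functional (3.1.1) then satisfies the identity in (3.1.2) for $\|x\|<2\eta$.

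Finally, convolve it with an even, infinitely differentiable probability density supported in the ball of radius $\eta$. This preserves (1.1.1), and it preserves (3.1.2) for $\|x\|<\eta$. ∎

Strictness can be obtained by enlarging the class.

**Lemma 3.1.2.** Let $c<C'<C$. Suppose that $(z,\gamma)$ is admissible for $(c,C')$ and that $x=\gamma-cz$ satisfies $R^sx\ne x$ for $0<s<2n$. Then $(z,\gamma)$ is strictly admissible for $(c,C)$.

*Proof:* Since $R$ is orthogonal,

$$(C-c)[K(0)-K(s)]=\langle x,z-R^sz\rangle-\frac{\|x-R^sx\|^2}{2(C-c)}.$$

The right side is strictly increasing in $C$. ∎

**3.2 The Critical Cycle.** Let $r=\bar r$. Equality in (2.1.4) requires that consecutive steps on a coordinate be opposite, and that the intervening $b_i^j$ be equal. This suggests the use of arithmetic progressions. Put

$$\xi=\frac{1-r}{1+r},\qquad\beta=\frac{c\xi}{C-c},\qquad k=\frac{1-\xi-2\beta}{n}=\frac{2(Cr-c)}{n(1+r)(C-c)}.$$

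These numbers are positive, and $k<1$. Define

$$V(\ell)=\beta+k(n-\ell)\quad(1\le\ell\le n),\qquad W(\ell)=\xi+\beta+k\ell\quad(0\le\ell\le n-1).$$

Extend both sequences to all integers by the rule $F(\ell+n)=-F(\ell)$.

For any sequence obeying this rule write $[F]=(F(0),F(-1),\dots,F(1-n))$. Then $R[F]=[F(\cdot+1)]$. The product of two such sequences has period $n$, and so

$$K(s):=\langle[V],R^s[W]\rangle=\sum_{\ell=1}^nV(\ell)W(\ell+s).$$

**Lemma 3.2.1.** We have $K(-1)=K(0)\ge K(s)$ for every integer $s$.

*Proof:* The difference $W(j)-W(j-1)$ equals $k$ for $1\le j<n$. It equals $k-(1+\xi)$ for $j=n$, and $-k$ for $n<j<2n$. Hence, for $0\le s\le n-1$,

$$D(s):=K(s)-K(s-1)=k\Big[\sum_{\ell=1}^{n-s}V(\ell)-\sum_{\ell=n-s+1}^nV(\ell)\Big]-(1+\xi)V(n-s).$$

Since $V$ is positive and decreasing on $\{1,\dots,n\}$, $D(s)$ is strictly decreasing in $s$. Using $kn-(1+\xi)=-2C\xi/(C-c)$, we find

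$$\begin{aligned}D(0)&=\tfrac12n(n-1)k^2+\beta\,[kn-(1+\xi)]\\&=\tfrac12n(n-1)k^2-\frac{2cC\xi^2}{(C-c)^2}=-\frac{2\Phi(r)}{n(1+r)^2(C-c)^2}=0.\end{aligned}$$

Therefore

$$K(-1)=K(0)>K(1)>\dots>K(n-1)=-K(-1).$$

It follows that $|K(s)|\le K(0)$ for $0\le s<n$. Since $K(s+n)=-K(s)$, this holds for all $s$. ∎

The two maxima of $K$ provide one cycle for each rule.

**Theorem 3.2.1.** Let $\omega=\omega_n$. For each rule there are a $g\in\mathcal F(c,C)$ on $E^n$ and a $u^0\ne0$ for which the iterates are $u^p=R^pu^0$.

*Proof:* Let $o=-(1,\dots,1)$, so that $Ro=o+2e_1$.

For the step rule take

$$z=[V]+[W]=(\xi,-1,\dots,-1),\qquad\gamma=cz+(C-c)[V]. \tag{3.2.1}$$

This pair is admissible by Lemma 3.2.1. Let $g$ be given by Lemma 3.1.1(a). We have $z=o+(2/\omega)e_1$ and $\gamma_1=c\xi-(C-c)\beta=0$. Hence $R^pz$ is the minimum of $g$ on the line through $R^po$ in the direction $R^pe_1$. The step rule therefore carries $R^po$ to $R^{p+1}o$.

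For the residual rule put $\tilde V(\ell)=V(n+1-\ell)$ and $\tilde W(\ell)=W(n-\ell)$, so that

$$[\tilde V]=-(V(1),\dots,V(n)),\qquad[\tilde W]=-(W(0),\dots,W(n-1)).$$

Take

$$z=[\tilde V]+[\tilde W]=(1-k)o,\qquad\gamma=C[\tilde V]+c[\tilde W]. \tag{3.2.2}$$

Since $\langle[\tilde V],R^s[\tilde W]\rangle=K(-1-s)$, this pair is also admissible. From $c(\xi+\beta)=C\beta$ we get

$$\gamma_1=-C[2\beta+k(n-1)],\qquad\gamma_n=-[2C\beta+ck(n-1)].$$

Consequently

$$r\gamma_1-\gamma_n=2C\beta(1-r)-k(n-1)(Cr-c)=\frac{2\Phi(r)}{n(1+r)(C-c)}=0.$$

Thus $(R\gamma)_1=-r\gamma_1$. For the functional of Lemma 3.1.1(a), the points $R^pz$ satisfy (1.2.2). ∎

**3.3 Factors above the Critical Value.** Beyond $\omega_n$ there is room both to smooth the functional and to open the cycle into a spiral.

**Theorem 3.3.1.** Let $\omega_n<\omega<2$, and fix either rule. There is a $\rho_0>1$ with the following property. For every $\rho\in[1,\rho_0]$ there are an infinitely differentiable $g\in\mathcal F(c,C)$ on $E^n$ and a point $\hat u\ne0$ such that

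$$u^p-(\rho R)^p\hat u\to0$$

for all $u^0$ in a neighborhood of $\hat u$. Thus $\rho=1$ gives an attracting cycle, and $\rho>1$ gives exponential divergence.

*Proof:* By Section 1.3 there is a $C'\in(c,C)$ for which $\omega$ is the critical factor of $(c,C')$. Form the pairs (3.2.1) and (3.2.2) with $C'$ in place of $C$. The sequences $V$ and $\tilde V$ attain their maxima only once in each period $2n$. Hence no $R^s$ with $0<s<2n$ fixes $[V]$ or $[\tilde V]$. By Lemma 3.1.2, both pairs are strictly admissible for $(c,C)$.

Let $o_\rho=-(1,\rho,\dots,\rho^{n-1})$, so that $\rho Ro_\rho=o_\rho+(1+\rho^n)e_1$. For the step rule put

$$\hat u=o_\rho,\qquad z^{(\rho)}=o_\rho+\omega^{-1}(1+\rho^n)e_1,\qquad\gamma^{(\rho)}=\gamma.$$

For the residual rule put

$$\hat u=z^{(\rho)}=(1-k)o_\rho,\qquad\gamma^{(\rho)}=(\rho\gamma_1,\gamma_2,\dots,\gamma_n).$$

At $\rho=1$ these are the original pairs. By continuity they remain strictly admissible on some interval $[1,\rho_0]$.

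Let $g$ be given by Lemma 3.1.1(b). For the step rule $\gamma_1^{(\rho)}=0$. For the residual rule $(\rho R\gamma^{(\rho)})_1=-\rho\gamma_n=-r\gamma_1^{(\rho)}$. As in Theorem 3.2.1, the points $\hat u^p=(\rho R)^p\hat u$ are the iterates from $\hat u$.

Now suppose $u^p=\hat u^p+x$ with $\|x\|<\eta$, and let $i$ be the coordinate treated at step $p$. By (3.1.2), the minimum required by the step rule is $(\rho R)^pz^{(\rho)}+x-x_ie_i$. Hence

$$u^{p+1}=\hat u^{p+1}+x-\omega x_ie_i.$$

For the residual rule, (3.1.2) shows that the same expression solves (1.2.2). In both cases $x_i$ is replaced by $-rx_i$ and the other components are unchanged. So $\|x\|$ never increases, and each sweep multiplies it by $r<1$. ∎

## CHAPTER IV

## EXACT CONVERGENCE THEOREMS

In this chapter the coordinates are partitioned into nonempty blocks, which are treated cyclically with a constant factor $\omega$. An iteration is said to *converge on a class* if $u^p\to u^*$ for every functional of the class and every starting point.

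**4.1 Point and Block Methods.**

**Theorem 4.1.1.** Let there be $n\ge2$ blocks, of any sizes, and let either rule be used. The iteration converges on $\mathcal F(c,C)$ if and only if

$$0<\omega<\omega_n=1+\frac{\sqrt{cC}+c\sqrt{1-1/n}}{\sqrt{cC}+C\sqrt{1-1/n}}.$$

In this range (1.2.4) holds, with $M$ depending only on $n,c,C,\omega$. For $\omega=\omega_n$ the iterates are bounded but may cycle. For $\omega_n<\omega<2$ they may diverge exponentially, from an open set of starting points, with $g$ infinitely differentiable.

*Proof:* Convergence for $0<\omega\le1$ is Corollary 1 of Lemma 1.2.1. Convergence for $1<\omega<\omega_n$, and boundedness at $\omega_n$, follow from Theorem 2.3.1.

For $\omega_n\le\omega<2$, select one coordinate from each block. On these coordinates use the functional of Theorem 3.2.1 or 3.3.1, and add $\frac c2u_i^2$ for every other coordinate. The selected coordinates then move exactly as in Chapter III.

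For $\omega\notin(0,2)$, take $g(u)=\frac c2\|u\|^2$. Each sweep multiplies $u$ by $1-\omega$. ∎

Since $\omega_n$ decreases strictly to $1+\sqrt{c/C}$, Elkin's bound has the following meaning.

**Corollary 1.** A constant factor gives convergence on $\mathcal F(c,C)$ for every number of blocks if and only if $0<\omega\le1+\sqrt{c/C}$.

For a quadratic in $\mathcal F(c,C)$ with two blocks, the spectral radius of the block Jacobi matrix can be as large as $(\kappa-1)/(\kappa+1)$. The optimal factor of Young [18] for this radius is

$$\omega_Y=\frac{2}{1+2\sqrt\kappa/(\kappa+1)}.$$

**Corollary 2.** If $\kappa\ge14$, the iteration with factor $\omega_Y$ diverges exponentially, from an open set of starting points, for some infinitely differentiable $g\in\mathcal F(c,C)$ of two variables.

*Proof:* For $\kappa=14$ and $n=2$ we have $\Phi(1/3)=-c^2<0$, so $\omega_2<4/3$. Also $16\kappa<(\kappa+1)^2$, so $\omega_Y>4/3$. As $\kappa$ grows, $\omega_2$ decreases, while $\omega_Y$ increases and stays below $2$. Apply Theorem 3.3.1. ∎

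**4.2 Consistent Orderings and Other Patterns.** For sparse problems, the number of blocks in Theorem 4.1.1 can often be replaced by a much smaller number.

Number the blocks in the order of the sweep, and let $\Gamma$ be a graph whose vertices are the blocks. We say that $g$ has *pattern* $\Gamma$ if the part of $g'$ belonging to each block depends only on that block and its neighbors. We say that $\Gamma$ is *$n$-ordered* if there are integers $m_i$ such that

$$1\le m_j-m_i\le n-1\qquad\text{whenever }i<j\text{ are adjacent}. \tag{4.2.1}$$

For $n=2$ this is Young's consistent ordering [18]. The rearrangement of updates in the next proof is familiar for linear systems; see Adams and Jordan [1].

**Theorem 4.2.1.** Let $\Gamma$ be $n$-ordered, and let either rule be used. If $0<\omega<\omega_n$, the iteration converges on the class of functionals in $\mathcal F(c,C)$ with pattern $\Gamma$. If $\Gamma$ contains $n$ mutually adjacent blocks, this condition is also necessary.

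*Proof:* Reschedule the update of block $i$ in sweep $q=0,1,\dots$ to the time $m_i+nq$. For adjacent $i<j$, (4.2.1) gives

$$m_i+nq<m_j+nq<m_i+n(q+1).$$

The updates of adjacent blocks therefore keep their original order. By induction on time, every update uses the same data and produces the same value as before.

Blocks scheduled at the same time are not adjacent. The equations defining either rule for their union thus split into the equations for the separate blocks. From time $\max_im_i$ on, these unions form an $n$-covering sequence. Theorem 2.3.1, or Corollary 1 of Lemma 1.2.1, shows that the successive values of every block converge to the corresponding part of $u^*$.

For necessity, use the examples in the proof of Theorem 4.1.1, selecting the coordinates from the $n$ mutually adjacent blocks. ∎

The theorem gives the following exact ranges, whatever the number of unknowns.

- For a consistently ordered pattern with at least one edge, the range is $0<\omega<\omega_2$. This includes block tridiagonal patterns, and the five-point pattern in its natural or red-black order.
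- For the nine-point pattern on a grid of size at least $2\times2$, swept by rows, it is $0<\omega<\omega_4$. Assign the integer $i+2j$ to point $i$ of row $j$.
- For a full band of half-width $b\ge1$ with at least $b+1$ unknowns, swept in natural order, it is $0<\omega<\omega_{b+1}$. Take $m_i=i$.

**4.3 Bounds along Coordinate Lines.** Elkin's Theorem 3.4.1 uses the curvature of $g$ only along the lines searched. Let $\mathcal G(c,C)$ be the class of strongly convex functionals with Lipschitz derivative which satisfy (1.1.1) whenever $u-v$ is a multiple of a coordinate vector. On this larger class his range cannot be improved.

**Theorem 4.3.1.** Let $d\ge2$ and $1<\omega<2$. The cyclic point iteration with the step rule converges on $\mathcal G(c,C)$ if and only if $\omega<1+\sqrt{c/C}$.

*Proof:* Put $r=\omega-1$. Sufficiency is due to Elkin. Indeed $g(u^p)-g(u^{p+1})\ge\frac12(c-Cr^2)\|t^p\|^2$, and Lemma 1.2.1 applies with the global constants of $g$.

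For necessity it is enough to take $d=2$. By decreasing $C$ we may assume $Cr^2=c$. With $\xi=(1-r)/(1+r)$, this gives

$$C(1-\xi)^2=c(1+\xi)^2,\qquad c(1+\xi)\le C(1-\xi). \tag{4.3.1}$$

Define

$$A_1=\begin{pmatrix}C&C\xi\\C\xi&C\xi+c(1+\xi)\end{pmatrix},\qquad A_2=\begin{pmatrix}C(1-\xi)-c\xi&-c\xi\\-c\xi&c\end{pmatrix}.$$

By (4.3.1) all diagonal entries lie in $[c,C]$. Both determinants are positive because $0<\xi<1$.

Let $z=(\xi,-1)$ and $x=(1,-1)$, so that $Rz=(1,\xi)$. Put $g(u)=\frac12\langle A_1u,u\rangle$ on the sector spanned by $z$ and $x$, and $g(u)=\frac12\langle A_2u,u\rangle$ on the sector spanned by $x$ and $Rz$. Extend $g$ to the plane by $g(Ru)=g(u)$. We have $A_1x=A_2x$, and

$$A_1z=\big(0,\,-C\xi(1-\xi)-c(1+\xi)\big),\qquad A_2Rz=\big(C(1-\xi)-c\xi(1+\xi),\,0\big).$$

The first relation in (4.3.1) says precisely that $A_2Rz=RA_1z$. Thus the values and derivatives agree on all the boundary rays. The derivative is continuous and piecewise linear, with positive definite matrices whose diagonal entries lie in $[c,C]$. Hence $g\in\mathcal G(c,C)$.

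The first component of $g'(z)$ vanishes, and $z=(-1,-1)+(2/\omega)e_1$. As in Theorem 3.2.1, the iterates from $(-1,-1)$ run forever around the four points $(\pm1,\pm1)$. ∎

Two related questions are not settled here. One is the exact range on $\mathcal F(c,C)$ for free-steering orders in a fixed number of variables. The other is the exact range for a fixed number of subspaces in general position. Lemma 2.1.1 holds for such subspaces, but the regrouping by coordinates in Theorem 2.1.1 is no longer available.
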